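# Stability of multiscale scattered data interpolation and positive definiteness in dimension $d+2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the radial basis functions for which multiscale interpolation needs no condition on its parameters. Consider a radial kernel for $H^\theta(\mathbb R^d)$, where $d\ge2$ and $\theta>d/2+1$. We prove that residual correction converges in $L^2$ on all quasi-uniform hierarchies, for all refinement and coupling parameters, if and only if the radial function is positive definite on $\mathbb R^{d+2}$. In this case, the symmetrically scaled multiscale system with $L$ levels has a condition number of exact order $L$. Otherwise, both the condition number and the error for a smooth function can grow exponentially in $L$. We find the sharp growth exponents, and the scalings by powers of the lengthscales that make the system well conditioned. Matérn kernels satisfy the criterion. The Wendland functions $\phi_{d,k}$, $k\ge1$, violate it, and they admit divergent hierarchies for every ratio of support radius to fill distance. The main tool is a transport theorem: repeated interpolation on a grid with one displaced point can turn any residual into any other of the same norm, up to an arbitrarily small error.

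## 1. Introduction

Multiscale interpolation with radial basis functions (RBFs) fits a function on finer and finer sets of sites. Each level interpolates the current residual with a kernel whose lengthscale is a fixed multiple $\eta$ of the fill distance. The method goes back to Floater and Iske [7], and convergence was proved in [11, 15]. These proofs lose a constant factor on every level. They therefore require the refinement factor $\mu$ between consecutive fill distances to be small and $\eta$ to be large. The recent estimates for this method in [3, 8] cover further norms but keep a smallness condition. We know of no earlier example showing that such a condition is needed.

The coefficients of all levels solve one block lower triangular system. Lot and Rieger [12] factorize this system and give a formula for its inverse. Avesani, Kempf, Multerer and Wendland [4] replace the customary compactly supported RBFs by Matérn kernels and compress the resulting dense blocks with samplets. They prove that the diagonal blocks are uniformly well conditioned. Their consistency analysis uses the further assertion that a diagonal scaling makes the whole system well conditioned [4, Corollary 3.2]. In their experiments, the two kinds of kernel give similar accuracy.

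This raises a question. Matérn and Wendland kernels have equivalent native spaces, and both have well conditioned diagonal blocks. Does the stability of the whole system distinguish between them, and if so, which property of the kernel decides it?

We show that, for $d\ge2$ and $\theta>d/2+1$, the deciding property is positive definiteness on $\mathbb R^{d+2}$. If it holds, the scaled system has a uniformly bounded inverse, and the method converges geometrically in $L^2$ for every $\mu<1$ and every $\eta>0$. If it fails, both conclusions fail on some quasi-uniform hierarchy. For example, in two and three dimensions the method can diverge with $(1-r)_+^4(4r+1)$, however large $\eta$ is, whereas it always converges with $(1-r)_+^5(5r+1)$.

We also find that the scaled system of [4] has norm of order $L$ for every kernel. The assertion quoted above therefore needs a correction. We give a scaling that is well conditioned for Matérn kernels, and a consistency estimate that does not depend on that assertion.

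The main work lies in the divergence result. It uses the fact that a product of slowly varying orthogonal projections approximates a parallel transport [2, 9], and that curvature generates holonomy [1]. These ideas are familiar from holonomic quantum control [16]. Long products of projections that turn a vector while almost preserving its norm also appear in [10]. Here only interpolation projections are available, and we show that they suffice.

Section 2 fixes the setting. Section 3 contains the condition number estimates and the upper bounds for the error. The transport theorem is proved in Section 4 and used in Section 5 to construct divergent hierarchies. Section 6 gives the characterization, Section 7 treats Matérn and Wendland kernels, and Section 8 discusses the limits of the results.

We write $A\sim B$ if $A/B$ lies between two positive constants. Constants may depend on the kernel, the domain, the hierarchy and fixed exponents, but not on the level or the target function. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and all function spaces are real.

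## 2. The multiscale method

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\Phi=\phi(|\cdot|)$ be continuous and integrable, with Fourier transform

$$
\int_{\mathbb R^d}\Phi(x)e^{-i\omega\cdot x}\,dx=F(|\omega|),\qquad F(r)\sim(1+r^2)^{-\theta},\qquad\theta>d/2. \tag{1}
$$

For finite sets $X_1,X_2,\ldots\subset\Omega$, let $h_\ell=\sup_{x\in\Omega}\operatorname{dist}(x,X_\ell)$ be the fill distance, and let $q_\ell$ be half the smallest distance between two points of $X_\ell$. We call the hierarchy, together with its lengthscales $\delta_\ell$, *admissible* if

$$
c\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad h_\ell\le c_{\rm qu}q_\ell,\qquad\delta_\ell=\eta h_\ell\le1
$$

for fixed $\mu\in(0,1)$ and $c,c_{\rm qu},\eta>0$. As in [4, 15], the sets need not be nested.

Put $\Phi_\ell=\delta_\ell^{-d}\Phi(\cdot/\delta_\ell)$. Let $I_\ell$ denote interpolation on $X_\ell$ from the space $\mathcal S_\ell=\operatorname{span}\{\Phi_\ell(\cdot-x):x\in X_\ell\}$. Starting from $s_0=0$ and $e_0=f$, the method computes

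$$
w_\ell=I_\ell e_{\ell-1},\qquad s_\ell=s_{\ell-1}+w_\ell,\qquad e_\ell=f-s_\ell .
$$

The classical estimate, see [15] and [4, Theorem 2.1], states that for $\eta>1$ and small $h_1$,

$$
\|f-s_L\|_{L^2(\Omega)}\le C(C_1\mu^\theta+C_1\eta^{-\theta})^L\|f\|_{H^\theta(\Omega)}. \tag{2}
$$

The coefficient vectors $\mathbf c_\ell$ of $w_1,\ldots,w_L$ solve $\mathcal K\mathbf c=\mathbf f$, where $\mathbf f_\ell=f|_{X_\ell}$. The matrix $\mathcal K$ is block lower triangular, with blocks $K_{\ell,k}=[\Phi_k(x-y)]_{x\in X_\ell,\,y\in X_k}$ for $k\le\ell\le L$. We consider the scalings

$$
\mathcal K_\gamma=\operatorname{diag}(\delta_\ell^{d/2+\gamma}I)\;\mathcal K\;\operatorname{diag}(\delta_\ell^{d/2-\gamma}I),\qquad\gamma\in\mathbb R .
$$

The matrix $\mathcal K_0$ is the one used in [4]. Clearly,

$$
\|\mathcal K_0^{-1}\|_2\le(\delta_1/\delta_L)^\gamma\,\|\mathcal K_\gamma^{-1}\|_2\qquad\text{for }\gamma\ge0. \tag{3}
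$$

It is convenient to work in one fixed Hilbert space. Let $\mathcal H$ be $H^\theta(\mathbb R^d)$ with the norm $\|u\|^2=(2\pi)^{-d}\int|\widehat u(\omega)|^2/F(|\omega|)\,d\omega$. Its reproducing kernel is $\Phi(x-y)$. The dilations $S_tu=t^{d/2}u(t\,\cdot)$ form a strongly continuous group on $\mathcal H$, and

$$
\|S_tu\|^2=(2\pi)^{-d}\int\frac{|\widehat u(\omega)|^2}{F(t|\omega|)}\,d\omega,\qquad\|S_t\|^2=\sup_{r>0}\frac{F(r)}{F(tr)}. \tag{4}
$$

By (1), $\|S_t\|\le C$ for $t\le1$. The native norm of $\Phi_\ell$ is

$$
\|u\|_{\Phi_\ell}=\|S_{\delta_\ell}u\|\sim\|u\|_{L^2(\mathbb R^d)}+\delta_\ell^\theta\|u\|_{H^\theta(\mathbb R^d)}, \tag{5}
$$

and $I_\ell$ is an orthogonal projection in this norm.

For $Y\subset\mathbb R^d$, let $E_Y$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_Y=\{u:u|_Y=0\}$. Thus $u-E_Yu$ is the interpolant of least norm on $Y$. After extending $f$ to $\mathbb R^d$, the method takes the form

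$$
S_{\delta_1}e_1=E_{X_1/\delta_1}S_{\delta_1}f,\qquad S_{\delta_\ell}e_\ell=E_{X_\ell/\delta_\ell}\,S_{\delta_\ell/\delta_{\ell-1}}\,(S_{\delta_{\ell-1}}e_{\ell-1}). \tag{6}
$$

A set is *$q$-separated* if distinct points have distance at least $q$. The following estimates are standard.

**Lemma 2.1.** *Let $Y$ be $q$-separated and let $d/2<\vartheta\le\theta$. For $u\in\mathcal H$,*

$$
\sum_{y\in Y}|u(y)|^2\le C\|u\|^2_{H^\vartheta(\mathbb R^d)},\qquad\|u-E_Yu\|^2\sim\sum_{y\in Y}|u(y)|^2,
$$

*with constants that depend only on $\Phi$, $q$ and $\vartheta$.*

*Proof.* The first estimate is the Sobolev embedding, summed over the disjoint balls $B(y,q/2)$. Applied to $u-E_Yu$, it gives one half of the second. For the other half, compare $u-E_Yu$ with the interpolant $\sum_yu(y)\chi(\cdot-y)$, where $\chi\in C_c^\infty(B(0,q/2))$ and $\chi(0)=1$. ∎

The sets $X_\ell/\delta_\ell$ are uniformly separated. Hence the eigenvalues of $\delta_\ell^dK_{\ell,\ell}$ are bounded above and away from zero, as in [4, Theorem 3.1]. Every $w\in\mathcal S_\ell$ with coefficient vector $\mathbf a$ therefore satisfies

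$$
\|w\|_{\Phi_\ell}\sim\delta_\ell^{-d/2}|\mathbf a|\sim\delta_\ell^{d/2}\,\big|w|_{X_\ell}\big|. \tag{7}
$$

## 3. Condition number and error bounds for the multiscale system

In this section, $d\ge1$ and $\theta>d/2$ are arbitrary and the hierarchy is admissible. We define the *dilation exponent*

$$
\beta=\inf\{b\in\mathbb R:\ r^{-2b}F(r)\text{ is nonincreasing on }(0,\infty)\},
$$

with $\inf\emptyset=\infty$. Since $F$ is positive and bounded, $\beta\ge0$. For differentiable $F$, we have $\beta=\sup_{r>0}rF'(r)/(2F(r))$. By (4),

$$
\|S_t\|\le t^{-b}\ \text{ for all }t\in(0,1)\quad\Longleftrightarrow\quad b\ge\beta. \tag{8}
$$

The case $\beta=0$ is described by the classical dimension walk for radial functions, see [13].

**Lemma 3.1.** *We have $\beta=0$ if and only if $\phi(|\cdot|)$ is positive definite on $\mathbb R^{d+2}$.*

*Proof.* The condition $\beta=0$ says that $F$ is nonincreasing. Equivalently, $F(|\omega|)\,d\omega$ is a positive mixture of uniform distributions on centered balls in $\mathbb R^d$. The uniform distribution on such a ball is the coordinate projection of the uniform distribution on the sphere of the same radius in $\mathbb R^{d+2}$. Hence $\beta=0$ if and only if $F(|\omega|)\,d\omega$ is the projection of a finite, positive, rotation invariant measure on $\mathbb R^{d+2}$. Projecting a measure corresponds to restricting its Fourier transform, so Bochner's theorem gives the claim. ∎

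The next lemma adapts the usual telescoping argument for orthogonal projections to norms that change with the level.

**Lemma 3.2.** *Let $\beta\le\gamma<\infty$ and let $\mathcal K\mathbf c=\mathbf f$ with an arbitrary right-hand side. Let $w_\ell\in\mathcal S_\ell$ have the coefficients $\mathbf c_\ell$, and let $v_\ell\in\mathcal S_\ell$ interpolate $\mathbf f_\ell$. Then*

$$
\sum_{\ell=1}^L\delta_\ell^{2\gamma}\|w_\ell\|_{\Phi_\ell}^2\le4\sum_{\ell=1}^L\delta_\ell^{2\gamma}\|v_\ell\|_{\Phi_\ell}^2 .
$$

*Proof.* Put $[u]_\ell=\delta_\ell^\gamma\|u\|_{\Phi_\ell}$. By (8), $[u]_\ell\le[u]_{\ell-1}$. With $s_\ell=w_1+\dots+w_\ell$, the $\ell$-th block row reads $w_\ell=v_\ell-I_\ell s_{\ell-1}$. The decomposition $s_\ell=(s_{\ell-1}-I_\ell s_{\ell-1})+v_\ell$ is orthogonal, so

$$
[s_\ell]_\ell^2+[I_\ell s_{\ell-1}]_\ell^2=[s_{\ell-1}]_\ell^2+[v_\ell]_\ell^2 .
$$

We sum over $\ell$ and use $s_0=0$ and the monotonicity of the norms. This gives $\sum_\ell[I_\ell s_{\ell-1}]_\ell^2\le\sum_\ell[v_\ell]_\ell^2$, and the triangle inequality completes the proof. ∎

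**Theorem 3.3.** *The following hold for every admissible hierarchy.*

1. *$\|\mathcal K_0\|_2\sim L$. If $\gamma>0$, then $\|\mathcal K_\gamma\|_2\sim1$. If $\gamma<0$, then $\|\mathcal K_\gamma\|_2\to\infty$ as $L\to\infty$.*
2. *$\|\mathcal K_\gamma^{-1}\|_2$ is bounded away from zero for every $\gamma$, and it is bounded if $\gamma\ge\beta$.*
3. *If $\beta<\infty$, then $\|\mathcal K_0^{-1}\|_2\le Ch_L^{-\beta}$.*

*Proof.* The diagonal blocks of $\mathcal K_\gamma$ are $\delta_\ell^dK_{\ell,\ell}$, and those of $\mathcal K_\gamma^{-1}$ are their inverses. So both norms are bounded away from zero. Lemma 3.2 and (7) give the rest of assertion 2, and (3) then gives assertion 3.

For $k\le\ell$ and $w\in\mathcal S_k$ with coefficients $\mathbf a$, Lemma 2.1 yields

$$
\delta_\ell^{d/2}\big|w|_{X_\ell}\big|\le C\|w\|_{\Phi_\ell}\le C\|w\|_{\Phi_k}\le C\delta_k^{-d/2}|\mathbf a| .
$$

Thus the block $(\ell,k)$ of $\mathcal K_\gamma$ has norm at most $C(\delta_\ell/\delta_k)^\gamma$. Summing over the block diagonals proves the upper bounds in assertion 1.

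For the lower bounds, let $\pi_\ell\colon\Omega\to X_\ell$ be a measurable map to a nearest site, and put $\mathbf v_\ell=\delta_\ell^{-d/2}[\operatorname{vol}\pi_\ell^{-1}(x)]_{x\in X_\ell}$. The volumes are $O(h_\ell^d)$ and sum to $\operatorname{vol}\Omega$, so $|\mathbf v_\ell|\le C$. We have

$$
a_{\ell,k}:=\mathbf v_\ell^{\intercal}(\mathcal K_0)_{\ell,k}\mathbf v_k=\int_\Omega g_k(\pi_\ell x)\,dx,\qquad g_k=\int_\Omega\Phi_k(\cdot-\pi_ky)\,dy\in\mathcal S_k,
$$

and $\|g_k\|_{\Phi_k}\le C$ by (7).

Fix $0<\varepsilon<\min\{1,\theta-d/2\}$. The embedding of $H^\theta$ into $C^\varepsilon$, applied on a covering by equal cubes with bounded overlap, gives

$$
\int_{\mathbb R^d}\sup_{|y-x|\le\rho}|u(x)-u(y)|^2\,dx\le C\rho^{2\varepsilon}\|u\|^2,\qquad\rho\le1 .
$$

With $u=S_{\delta_k}g_k$, we obtain $|a_{\ell,k}-\int_\Omega g_k|\le C(h_\ell/\delta_k)^\varepsilon$ whenever $h_\ell\le\delta_k$. Moreover, by dominated convergence,

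$$
\int_\Omega g_k=\int_\Omega\int_{(\Omega-\pi_ky)/\delta_k}\Phi(z)\,dz\,dy\longrightarrow F(0)\operatorname{vol}\Omega>0\qquad(k\to\infty).
$$

Hence there are $n$ and $c_0>0$ such that $a_{\ell,k}\ge c_0$ whenever $k\ge n$ and $\ell-k\ge n$. The other $O(L)$ numbers $a_{\ell,k}$ are bounded. The stacked vector $\mathbf v$ therefore satisfies $\mathbf v^\intercal\mathcal K_0\mathbf v\ge c_0L^2/2-CL$ and $|\mathbf v|^2\le CL$. This proves $\|\mathcal K_0\|_2\sim L$. Finally, the block $(L,n)$ of $\mathcal K_\gamma$ has norm at least $(\delta_L/\delta_n)^\gamma/C$ for $L\ge2n$, which settles the case $\gamma<0$. ∎

The same exponent controls the error.

**Theorem 3.4.** *Let $f\in H^\theta(\Omega)$. If $\beta<\infty$, then*

$$
\|f-s_L\|_{L^p(\Omega)}\le Ch_L^{-\beta-d/2+d/p}\|f\|_{H^\theta(\Omega)},\qquad2\le p\le\infty. \tag{9}
$$

*If $\beta=0$, there is $\alpha<1$, independent of $f$, such that $\|f-s_L\|_{L^2(\Omega)}\le C\alpha^L\|f\|_{H^\theta(\Omega)}$.*

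*Proof.* We use two standard facts, see [3, Proposition 2.3 and Theorem 2.4]. There is an extension operator from $\Omega$ to $\mathbb R^d$ that is bounded both in $L^2$ and in $H^\theta$. If $h_\ell$ is small enough and $u|_{X_\ell}=0$, then $\|u\|_{L^2(\Omega)}\le Ch_\ell^\theta\|u\|_{H^\theta(\Omega)}$.

By (6) and (8), $\|S_{\delta_L}e_L\|\le C(\delta_1/\delta_L)^\beta\|f\|_{H^\theta(\Omega)}$. The embedding $\mathcal H\subset L^p(\mathbb R^d)$ and a change of variables give (9).

Now let $\beta=0$, and let $M_\ell$ be the least $\Phi_\ell$-norm of an extension of $e_\ell|_\Omega$. If $u$ attains $M_{\ell-1}$, then $w_\ell=I_\ell u$ and $u-w_\ell$ extends $e_\ell|_\Omega$. Hence

$$
M_\ell^2+\|w_\ell\|_{\Phi_\ell}^2\le\|u\|_{\Phi_\ell}^2\le M_{\ell-1}^2,\qquad\ell\ge2. \tag{10}
$$

The two facts and (5) show that $M_\ell\le C\delta_\ell^\theta\|e_\ell\|_{H^\theta(\Omega)}$ for large $\ell$. We apply this to $e_{\ell+m}=e_\ell-w_{\ell+1}-\dots-w_{\ell+m}$ and use (5) again:

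$$
M_{\ell+m}\le C\mu^{m\theta}M_\ell+C\sum_{j=\ell+1}^{\ell+m}\mu^{(\ell+m-j)\theta}\|w_j\|_{\Phi_j}.
$$

By the Cauchy–Schwarz inequality and (10), there is $A$, independent of $\ell$ and $m$, with

$$
M_{\ell+m}^2\le A\mu^{2m\theta}M_\ell^2+A(M_\ell^2-M_{\ell+m}^2).
$$

Choose $m$ such that $A\mu^{2m\theta}\le1/2$. Then $M_{\ell+m}^2\le\frac{A+1/2}{A+1}M_\ell^2$ for large $\ell$. The claim follows, because $M_\ell$ is nonincreasing, $M_1\le C\|f\|_{H^\theta(\Omega)}$ and $\|e_L\|_{L^2(\Omega)}\le CM_L$. ∎

## 4. Transport of residuals by interpolation

From now on, unless stated otherwise, $d\ge2$ and $\theta>d/2+1$. Then $\int|\omega|^2F(|\omega|)\,d\omega<\infty$, so $x\mapsto\Phi(\cdot-x)$ is a $C^1$ map into $\mathcal H$.

If $\beta>0$, a change of lengthscale increases the native norm at certain frequencies. Dilations alone cannot accumulate this gain, since $\sup_{t\le1}\|S_t\|<\infty$. We show that the projections in (6) can return the residual to these frequencies at almost no cost.

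Fix $a>0$ and the grid $\Lambda=a(\mathbb Z+\frac12)^d$. For $z\in\Lambda$, let $B_z=\{x:|x-z|_\infty<2a/3\}$. A *displacement* is a set $(\Lambda\setminus\{z\})\cup\{x\}$ with $x\in B_z$. A *control* is a finite product $E_{Z_m}\cdots E_{Z_1}$, where the $Z_i$ are displacements and $Z_m=\Lambda$. We write $(v\otimes w)u=\langle u,w\rangle v$.

Fix $z$ for the moment and put $\Lambda'=\Lambda\setminus\{z\}$. For $x\in B_z$, define

$$
P(x)=\|E_{\Lambda'}\Phi(\cdot-x)\|,\qquad\nu(x)=\frac{E_{\Lambda'}\Phi(\cdot-x)}{P(x)},\qquad E(x)=E_{\Lambda'\cup\{x\}}=E_{\Lambda'}-\nu(x)\otimes\nu(x).
$$

Here $P(x)>0$, because $\mathcal H$ contains $C_c^\infty(\mathbb R^d)$. The derivatives $\partial_i\nu(x)$ lie in the range of $E(x)$, and every $u$ in this range satisfies $\langle u,\partial_i\nu(x)\rangle=\partial_iu(x)/P(x)$. Testing with bump functions shows that $\partial_1\nu(x),\ldots,\partial_d\nu(x)$ are linearly independent.

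For a polygonal path $\Gamma\colon[0,1]\to B_z$, write $\nu_\tau=\nu(\Gamma(\tau))$ and define the transport $U_\Gamma$ by

$$
\dot U_\Gamma=(\dot\nu_\tau\otimes\nu_\tau-\nu_\tau\otimes\dot\nu_\tau)U_\Gamma,\qquad U_\Gamma(0)=I .
$$

The operator $U_\Gamma(\tau)$ is orthogonal, fixes $\mathcal H_{\Lambda'}^\perp$ and maps $\nu_0$ to $\nu_\tau$. It therefore maps the range of $E(\Gamma(0))$ onto that of $E(\Gamma(\tau))$. For $u$ in the former range, $u_\tau=U_\Gamma(\tau)u$ solves

$$
\dot u_\tau=-\langle u_\tau,\dot\nu_\tau\rangle\nu_\tau. \tag{11}
$$

Concatenating paths composes their transports, and reversing a path inverts its transport.

Consider the operators $U_\Gamma(1)|_{\mathcal H_\Lambda}$, where $z$ ranges over $\Lambda$ and $\Gamma$ over the closed polygonal paths in $B_z$ based at $z$. Let $G$ be the closure, in the operator norm, of the group they generate.

**Lemma 4.1.** *Every element of $G$ is a norm limit of controls restricted to $\mathcal H_\Lambda$.*

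*Proof.* Let $\tau<\tau'$ and $E'=E(\Gamma(\tau'))$. Since $E'u_{\tau'}=u_{\tau'}$ and $E'\nu_{\tau'}=0$, equation (11) gives

$$
\|u_{\tau'}-E'u_\tau\|=\Big\|\int_\tau^{\tau'}\langle u_\sigma,\dot\nu_\sigma\rangle E'(\nu_\sigma-\nu_{\tau'})\,d\sigma\Big\|\le C(\tau'-\tau)^2\|u\| .
$$

Projections are contractions, so the errors of successive steps add up. Hence $E(\Gamma(1))\cdots E(\Gamma(2/N))E(\Gamma(1/N))u$ differs from $U_\Gamma(1)u$ by at most $C\|u\|/N$. This proves the claim for the generators and their inverses. It is preserved under products and limits. ∎

A *rotation* of a two-dimensional subspace $W\subset\mathcal H_\Lambda$ is understood to be the identity on the orthogonal complement of $W$. We call a family of such planes *linked* if any two members are joined by a finite chain of members in which consecutive planes are not orthogonal.

**Lemma 4.2.** *There is a linked family of planes with dense span in $\mathcal H_\Lambda$ such that $G$ contains all rotations of each of them.*

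*Proof.* Fix $z$, a point $x\in B_z$ and indices $i\ne j$. Put $v=\partial_i\nu(x)$ and $w=\partial_j\nu(x)$. Let $\Gamma(\tau)=x+\xi(\tau)\mathbf e_i+\zeta(\tau)\mathbf e_j$, where $(\xi,\zeta)$ runs counterclockwise, at constant speed, around $[0,\varepsilon]^2$ from the origin. Then

$$
\nu_\tau-\nu_0=\xi v+\zeta w+o(\varepsilon),\qquad\dot\nu_\tau=\dot\xi v+\dot\zeta w+o(\varepsilon).
$$

Let $u$ be a unit vector in the range of $E(x)$. Since $\langle\nu_\sigma,\dot\nu_\tau\rangle=\langle\nu_\sigma-\nu_\tau,\dot\nu_\tau\rangle=O(\varepsilon^2)$, equation (11) shows that $\langle u_\tau-u,\dot\nu_\tau\rangle=O(\varepsilon^3)$. We now use $\int_0^1\dot\nu_\tau\,d\tau=0$ and $\oint\xi\,d\zeta=-\oint\zeta\,d\xi=\varepsilon^2$. Uniformly in $u$, this gives

$$
u_1-u=-\int_0^1\langle u,\dot\nu_\tau\rangle(\nu_\tau-\nu_0)\,d\tau+O(\varepsilon^3)=\varepsilon^2Ju+o(\varepsilon^2),\qquad J=w\otimes v-v\otimes w .
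$$

Running through the square $\lfloor T/\varepsilon^2\rfloor$ times and letting $\varepsilon\to0$ yields $\exp(TJ)$ on the range of $E(x)$. As $T\ge0$ varies, these are all rotations of $\operatorname{span}\{v,w\}$. Conjugating with the transport along any polygonal path $\Gamma$ from $z$ to $x$ in $B_z$, we find that $G$ contains all rotations of

$$
U_\Gamma(1)^{-1}\operatorname{span}\{\partial_i\nu(x),\partial_j\nu(x)\}\subset\mathcal H_\Lambda .
$$

Let $\mathcal F_z$ be the family of these planes.

Shortening $\Gamma$ deforms such a plane continuously, within $\mathcal F_z$, into $\operatorname{span}\{\partial_i\nu(z),\partial_j\nu(z)\}$. Two planes of the latter kind are not orthogonal if they share an index. So $\mathcal F_z$ is linked.

Suppose that $u\in\mathcal H_\Lambda$ is orthogonal to every plane of $\mathcal F_z$. Along each path from $z$ we then have $\langle u_\tau,\dot\nu_\tau\rangle=0$, and so $u_\tau=u$ by (11). Since $u_\tau$ vanishes at $\Gamma(\tau)$, the function $u$ vanishes on $B_z$. Therefore the closed span of $\mathcal F_z$ contains $E_\Lambda\Phi(\cdot-x)$ for all $x\in B_z$.

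The cubes $B_z$ cover $\mathbb R^d$, so $\bigcup_z\mathcal F_z$ has dense span. If $z,z'$ are neighbors in the grid, choose $x\in B_z\cap B_{z'}$. Then $x\notin\Lambda$, and the nonzero vector $E_\Lambda\Phi(\cdot-x)$ lies in both closed spans. Some plane of $\mathcal F_z$ is thus not orthogonal to some plane of $\mathcal F_{z'}$, and the union is linked. ∎

For a finite-dimensional subspace $V\subset\mathcal H_\Lambda$, let $G_V$ be the compact group of those elements of $G$ that are the identity on the orthogonal complement of $V$. We call $V$ *transitive* if $\dim V\ge2$ and $G_V$ acts transitively on the unit sphere of $V$.

**Lemma 4.3.** *Let $V$ be transitive. Let $W$ be a plane that is not orthogonal to $V$ and whose rotations lie in $G$. Then $V+W$ is transitive.*

*Proof.* It suffices to show that every orbit of $G_{V+W}$ in the unit sphere of $V+W$ meets $V$. In a given orbit, choose $v_0+u$ with $v_0\in V$ and $u\perp V$ such that $\rho=\|v_0\|$ is maximal. Assume that $u\ne0$. Let $\Pi$ be the orthogonal projection onto $W$. Then $\Pi u\ne0$, because $u\in V+W$.

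If $\rho=0$, then $(R-I)u\perp V$ for every rotation $R$ of $W$. These vectors span $W$, which is a contradiction. Hence $\rho>0$.

For every $v\in V$ of norm $\rho$, the vector $v+u$ belongs to the orbit. By maximality, $\langle R(v+u),v\rangle\le\rho^2=\langle v+u,v\rangle$ for all rotations $R$ of $W$. Maximizing over $R$ gives

$$
\|\Pi v+\Pi u\|\,\|\Pi v\|\le\langle\Pi v+\Pi u,\Pi v\rangle .
$$

So equality holds in the Cauchy–Schwarz inequality. This forces $\Pi v=\lambda(v)\Pi u$ with $\lambda(v)(\lambda(v)+1)\ge0$. The function $\lambda$ is continuous and odd on a connected sphere, and it omits the interval $(-1,0)$. It must vanish identically. Then $V\perp W$, again a contradiction. ∎

Together, the three lemmata give the transport theorem.

**Theorem 4.4.** *For all unit vectors $u,v\in\mathcal H_\Lambda$ and every $\varepsilon>0$, there is a control $Q$ with $\|Qu-v\|<\varepsilon$.*

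*Proof.* Approximate $u$ and $v$ by unit vectors in the span of finitely many planes from Lemma 4.2. After adding finitely many further planes, we can list them so that no plane after the first is orthogonal to the sum of its predecessors. By Lemma 4.3, their sum is transitive. An element of $G$ thus maps the first approximant to the second, and Lemma 4.1 applies. ∎

## 5. Construction of divergent hierarchies

Given $\eta>0$, we use the grid $\Lambda$ with spacing

$$
a=\frac1{3\sqrt d\,\eta}. \tag{12}
$$

A *pattern* is an $a/3$-separated set within distance $2a\sqrt d$ of every point of $\mathbb R^d$. All displacements are patterns, and so are the grids $\lambda\Lambda$ with $1\le\lambda\le2$. Two lemmata let us pass from patterns to finite subsets of $\Omega$.

**Lemma 5.1.** *Let $Z\subset\mathbb R^d$, $u\in\mathcal H$ and $q,\varepsilon>0$. There is $R$ such that $\|E_Yu-E_Zu\|\le\varepsilon$ for every $q$-separated set $Y$ that agrees with $Z$ in $B(0,R)$.*

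*Proof.* Let $u\in\mathcal H_Z$. For every $g\in C_c^\infty(B(0,R))$, Lemma 2.1 gives

$$
\|u-E_Yu\|^2\le C\sum_{y\in Y,\,|y|\ge R}|u(y)|^2\le C\|u-g\|^2 .
$$

The right-hand side can be made small if $R$ is large. If instead $u$ is a finite linear combination of the $\Phi(\cdot-z)$ with $z\in Z$, then $E_Yu=E_Zu=0$ for large $R$. Sums of functions of these two kinds are dense in $\mathcal H$, and projections are contractions. ∎

After a translation, we may assume that $\Omega$ contains two disjoint closed balls $\overline B(0,R_0)$ and $\overline B(y_*,R_0)$. The first will carry the pattern. The second serves to fix the fill distance exactly.

**Lemma 5.2.** *Let $Z$ be a pattern, $0<h\le R_0/2$ and $\delta=\eta h$. There is an $a\delta/3$-separated set $X\subset\Omega\setminus B(y_*,h)$ with fill distance $h$ that agrees with $\delta Z$ in $B(0,R_0)$.*

*Proof.* Put $\varepsilon=a\delta/3=h/(9\sqrt d)$. Start with $\delta Z\cap B(0,R_0)$ and the $2d$ points $y_*\pm h\mathbf e_i$. Add points of $D=\Omega\setminus(B(0,R_0)\cup B(y_*,h))$ for as long as the set stays $\varepsilon$-separated. Every point of $D$ is then within $\varepsilon$ of the resulting set $X$.

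A point of $B(0,R_0)$ is within $2h/3$ of $\delta Z$, hence within $2h/3$ of $X$ or of $\partial B(0,R_0)\subset D$. Its distance to $X$ is thus at most $2h/3+\varepsilon\le h$.

Now consider $y_*+y$ with $|y|<h$. If $|y|\ge\varepsilon$, its distance to $X$ is at most $h-|y|+\varepsilon\le h$. If $|y|<\varepsilon$, its squared distance to the nearest of the points $y_*\pm h\mathbf e_i$ is $h^2+|y|^2-2h|y|_\infty\le h^2$. Finally, $\operatorname{dist}(y_*,X)=h$. ∎

We can now turn a gain in a single dilation into growth along an infinite hierarchy.

**Theorem 5.3.** *Let $\eta>0$ and $b\in\mathbb R$. Suppose that the grid with spacing (12) satisfies*

$$
\|E_\Lambda S_tE_\Lambda\|>t^{-b}\qquad\text{for some }t\in[1/2,1). \tag{13}
$$

*Then there is $\mu_0<1$ with the following property. For each $\mu\in(\mu_0,1)$ and each sufficiently small $h_1$, there are an admissible hierarchy with $h_\ell=\mu^{\ell-1}h_1$, $\delta_\ell=\eta h_\ell$, $c_{\rm qu}=18\sqrt d$, and a function $f\in C_c^\infty(\Omega)$, such that*

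$$
\limsup_{L\to\infty}h_L^{\,b+d/2-d/p}\,\|f-s_L\|_{L^p(\Omega)}=\infty\qquad\text{for all }1\le p\le\infty. \tag{14}
$$

*On this hierarchy, (14) also holds for a dense $G_\delta$ set of functions in $H^\theta(\Omega)$. If $b\ge0$, the hierarchy can be chosen so that, in addition, $\limsup_Lh_L^b\|\mathcal K_0^{-1}\|_2=\infty$.*

*Proof.* *Step 1: one period on $\mathbb R^d$.* Let $\kappa=E_\Lambda\Phi/\|E_\Lambda\Phi\|$, which is defined because $0\notin\Lambda$. By (13), there are unit vectors $u,v\in\mathcal H_\Lambda$ with $E_\Lambda S_tu=\lambda v$ and $\lambda>t^{-b}$. Fix $n\ge1$ with $\lambda^n>3t^{-bn}$.

By Theorem 4.4, there are controls $Q,Q'$ for which $\|Q\kappa-u\|$ and $\|Q'v-\kappa\|$ are as small as we like. Controls are contractions, so we can fix them such that

$$
T_*=(Q'E_\Lambda S_tQ)^n\quad\text{satisfies}\quad\langle T_*\kappa,\kappa\rangle>3t^{-bn}.
$$

For $\mu<1$, let $j=\lfloor\log t/\log\mu\rfloor$. List the sets of $Q$ in the order of their application, then $\mu^{-1}\Lambda,\ldots,\mu^{-j}\Lambda$, then $\Lambda$, and then the sets of $Q'$. Repeating this list $n$ times gives patterns $Z_1,\ldots,Z_m$ with $Z_m=\Lambda$. Put

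$$
T=E_{Z_m}S_\mu\cdots E_{Z_1}S_\mu .
$$

Since $S_\mu\mathcal H_Y=\mathcal H_{Y/\mu}$, the $j$ steps belonging to the dilated grids act on $\mathcal H_\Lambda$ exactly as $S_{\mu^j}$. The number of the other steps does not depend on $\mu$. As $\mu\to1$, we therefore have $\mu^j\to t$, $\mu^m\to t^n$ and $T\to T_*$ strongly. Consequently,

$$
\langle T\kappa,\kappa\rangle>3\mu^{-bm}
$$

for all $\mu$ in some interval $(\mu_0,1)$. Fix such a $\mu$. Choose $g\in C_c^\infty(\mathbb R^d)$ such that the functional $\psi(u)=\int ug\,dx$ satisfies $\psi(T\kappa)=2$.

*Step 2: a family of hierarchies.* Extend the sequence $Z_i$ with period $m$, so that $Z_0=\Lambda$. Let $X_\ell^0$ be the set given by Lemma 5.2 for $Z_{\ell-1}$ and $h_\ell=\mu^{\ell-1}h_1$, and put $Y_\ell=X_\ell^0/\delta_\ell$. The levels $\ell_k=1+km$, $k\ge0$, carry the pattern $\Lambda$.

On each of these levels we provide one optional site $x_k$. We choose it with $|x_k|\le\delta_{\ell_k}^2$, and different from $x_0,\ldots,x_{k-1}$ and from all points of $X_1^0,\ldots,X_{\ell_k}^0$. A sequence $\sigma_k\in\{0,1\}$ then defines a hierarchy: we add $x_k$ to $X_{\ell_k}^0$ if $\sigma_k=1$, and we leave all other sets unchanged.

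If $\delta_1\le\min\{1,a/6\}$, the sets remain $a\delta_\ell/3$-separated. Their fill distances do not change, since $x_k\in B(0,R_0)$. So all these hierarchies are admissible, with the stated parameters.

Let $\kappa_k$ be the normalization of $E_{Y_{\ell_k}}\Phi(\cdot-x_k/\delta_{\ell_k})$, and put

$$
P_k=\kappa_k\otimes\kappa_k,\qquad T_k=E_{Y_{\ell_k}}S_\mu\cdots E_{Y_{\ell_{k-1}+1}}S_\mu .
$$

The set $Y_\ell$ agrees with $Z_{\ell-1}$ in $B(0,R_0/\delta_1)$, and only finitely many patterns occur. By Lemma 5.1, $\kappa_k\to\kappa$ and $T_k\kappa_{k-1}\to T\kappa$ as $h_1\to0$, uniformly in $k$. For small $h_1$, we thus have $\operatorname{supp}g\subset B(0,R_0/\delta_1)$ and

$$
\langle T_k\kappa_{k-1},\kappa_k\rangle\ge3\mu^{-bm},\qquad\psi(T_k\kappa_{k-1})\ge1\qquad\text{for all }k\ge1. \tag{15}
$$

Adding $x_k$ replaces $E_{Y_{\ell_k}}$ by $(I-P_k)E_{Y_{\ell_k}}$. By (6), the residuals satisfy $S_{\delta_{\ell_k}}e_{\ell_k}=(I-\sigma_kP_k)u_k$, where

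$$
u_0=E_{Y_1}S_{\delta_1}f,\qquad u_k=T_k(I-\sigma_{k-1}P_{k-1})u_{k-1}.
$$

*Step 3: choice of the optional sites.* Let $\mathcal D$ be the Fréchet space of smooth functions supported in $\overline B(0,R_0)$. Starting with $i=0$, suppose that $\sigma_0,\ldots,\sigma_{i-1}$ have been chosen.

Take $f_i\in\mathcal D$ with $f_i(x_i)=1$ that vanishes at $x_0,\ldots,x_{i-1}$ and on $X_1^0,\ldots,X_{\ell_i}^0$. For this target function, $u_i=S_{\delta_{\ell_i}}f_i$, and hence $\langle u_i,\kappa_i\rangle\ne0$. For $k>i$, we form the alternating sum over all choices of $\sigma_i,\ldots,\sigma_{k-1}$. Since $I-(I-P_l)=P_l$, we obtain

$$
\sum(-1)^{\sigma_i+\dots+\sigma_{k-1}}u_k=T_kP_{k-1}\cdots T_{i+1}P_iu_i=\langle u_i,\kappa_i\rangle\Big(\prod_{l=i+1}^{k-1}\langle T_l\kappa_{l-1},\kappa_l\rangle\Big)T_k\kappa_{k-1}.
$$

The sum has $2^{k-i}$ terms. By (15), one of them satisfies

$$
h_{\ell_k}^b|\psi(u_k)|\ge h_1^b\mu^{bmk}\,2^{i-k}\,|\langle u_i,\kappa_i\rangle|\,(3\mu^{-bm})^{k-i-1}=c_i(3/2)^k,
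$$

where $c_i>0$ does not depend on $k$. Choose $k$ so large that this exceeds $i\|f_i\|_{C^i}$. Keep the corresponding $\sigma_i,\ldots,\sigma_{k-1}$, set $\sigma_k=0$, and repeat the procedure with $k+1$ in place of $i$. This defines one infinite hierarchy.

*Step 4: conclusion.* On this hierarchy, consider the continuous linear functionals $f\mapsto h_L^b\psi(S_{\delta_L}e_L)$ on $\mathcal D$. By Step 3, they admit no common bound of the form $C\|f\|_{C^N}$. By the Banach–Steinhaus theorem, they are unbounded at some $f\in\mathcal D$.

The functionals depend only on $f|_\Omega$ and are continuous on $H^\theta(\Omega)$. The same theorem shows that they are unbounded at every point of a dense $G_\delta$ subset of that space. In both cases, (14) follows from Hölder's inequality

$$
|\psi(S_{\delta_L}e_L)|\le\|g\|_{L^{p'}}\,\delta_L^{d/2-d/p}\,\|e_L\|_{L^p(\Omega)}.
$$

Finally, let $b\ge0$. Since (13) is strict, we can carry out the construction with some $b'>b$, and then (14) holds for both exponents. By (5), (7) and $\delta_\ell^d\,\#X_\ell\le C$,

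$$
\|s_L\|_{L^2(\Omega)}\le C\sqrt L\Big(\sum_{\ell=1}^L\delta_\ell^{-d}|\mathbf c_\ell|^2\Big)^{1/2}\le CL\,\|\mathcal K_0^{-1}\|_2\,\|f\|_{L^\infty(\Omega)}.
$$

Thus $Lh_L^{b'}\|\mathcal K_0^{-1}\|_2$ is unbounded, and so is $h_L^b\|\mathcal K_0^{-1}\|_2$. ∎

## 6. Characterization of the stable kernels

We first show that the exponents of Section 3 cannot be improved.

**Theorem 6.1.** *Let $d\ge2$, $\theta>d/2+1$ and $b<\beta$. Then the conclusions of Theorem 5.3 hold for all sufficiently small $\eta$. In particular, $\beta$ cannot be replaced by a smaller number in Theorem 3.3(3), nor in (9) for any $p\in[2,\infty]$.*

*Proof.* By (8), $\|S_t\|>t^{-b}$ for some $t\in(0,1)$. Since $S_t=(S_{t^{1/n}})^n$, we may assume that $t\ge1/2$. As $\eta\to0$, the grid $\Lambda$ leaves every bounded set and its spacing tends to infinity. By Lemma 5.1 with $Z=\emptyset$, the projections $E_\Lambda$ tend strongly to $I$. Hence (13) holds for small $\eta$. For the inverse matrix, negative exponents are excluded by Theorem 3.3(2). ∎

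Replacing $\Phi$ by a dilate changes neither the validity of (1) nor $\beta$, and it amounts to rescaling $\eta$. The size of $\eta$ therefore has a meaning only once the kernel is normalized. For Wendland functions, we shall remove the restriction on $\eta$ altogether.

Combining the upper and lower bounds gives the main result.

**Theorem 6.2.** *Let $d\ge2$ and let $\Phi=\phi(|\cdot|)$ satisfy (1) with $\theta>d/2+1$. The following are equivalent.*

1. *The function $\phi(|\cdot|)$ is positive definite on $\mathbb R^{d+2}$.*
2. *On every admissible hierarchy, $s_L\to f$ geometrically in $L^2(\Omega)$ for all $f\in H^\theta(\Omega)$.*
3. *On every admissible hierarchy, $(s_L)$ is bounded in $L^2(\Omega)$ for all $f\in C_c^\infty(\Omega)$.*
4. *On every admissible hierarchy, $\operatorname{cond}_2(\mathcal K_0)\sim L$.*

*Moreover, $\operatorname{cond}_2(\mathcal K_\gamma)$ is bounded in $L$ on every admissible hierarchy if and only if $\gamma>0$ and $\gamma\ge\beta$.*

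*Proof.* By Lemma 3.1, statement 1 means $\beta=0$. In that case, Theorems 3.3 and 3.4 give statements 2, 3 and 4. If $\beta>0$, apply Theorem 6.1 with $0<b<\beta$. On the resulting hierarchy, $\|s_L\|_{L^2(\Omega)}$ is unbounded for some $f\in C_c^\infty(\Omega)$, and $\|\mathcal K_0^{-1}\|_2$ is unbounded. Since $\|\mathcal K_0\|_2\sim L$, statements 2, 3 and 4 all fail.

By Theorem 3.3, $\operatorname{cond}_2(\mathcal K_\gamma)$ is bounded if $\gamma>0$ and $\gamma\ge\beta$, and unbounded if $\gamma\le0$. For $0<\gamma<\beta$, use Theorem 6.1 with $b=\gamma$ together with (3). ∎

## 7. Examples

### 7.1. Matérn kernels

Here $F$ is a multiple of $(1+r^2)^{-\theta}$, so $\beta=0$. The following statement uses only Section 3 and holds for all $d\ge1$ and $\theta>d/2$.

**Corollary 7.1.** *For a Matérn kernel and any admissible hierarchy, the method converges geometrically in $L^2(\Omega)$ for all $f\in H^\theta(\Omega)$. We have $\operatorname{cond}_2(\mathcal K_0)\sim L$, and $\operatorname{cond}_2(\mathcal K_\gamma)\sim1$ for every $\gamma>0$.*

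*Furthermore, there is $\varepsilon_0>0$, independent of $L$, with the following property. If $\widehat s_L$ is computed with $\mathcal K_0+\Delta$ in place of $\mathcal K_0$ and $\|\Delta\|_2\le\varepsilon_0$, then*

$$
\|s_L-\widehat s_L\|_{L^2(\Omega)}\le C\sqrt L\,\|\Delta\|_2\,\|f\|_{H^\theta(\Omega)}.
$$

*Proof.* Only the last claim remains to be shown. Let $\mathbf d$ and $\widehat{\mathbf d}$ solve the exact and the perturbed scaled system. By Theorem 3.3, $(\mathcal K_0+\Delta)^{-1}$ is uniformly bounded for small $\varepsilon_0$. Hence $|\mathbf d-\widehat{\mathbf d}|\le C\|\Delta\|_2|\mathbf d|$. By (7) and (10), $|\mathbf d|\le C\|f\|_{H^\theta(\Omega)}$. By (5) and (7), $\|s_L-\widehat s_L\|_{L^2(\Omega)}\le C\sqrt L\,|\mathbf d-\widehat{\mathbf d}|$. ∎

The samplet transform of [4] is orthogonal on each level and commutes with the scalings. The corollary therefore holds unchanged in samplet coordinates. Note that it measures the perturbation in the spectral norm, whereas [4, Theorem 4.6] uses the relative Frobenius norm.

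For $d\ge2$ and $\theta>d/2+1$, which includes the Matérn-3/2 and Matérn-5/2 kernels, the convergence statement has two limits.

First, it fails in every $L^p$ with $p>2$. Indeed, Theorem 6.1 with $b=d/p-d/2<0$ gives an admissible hierarchy and a smooth $f$ whose approximants are unbounded in $L^p(\Omega)$.

Second, no fixed $\eta$ guarantees the full order $\theta$ for all $\mu$. Take a nonzero smooth $u$ supported in $|x|_\infty<a/4$. Then $u$ and $S_{1/2}u$ lie in $\mathcal H_\Lambda$, and $\|S_{1/2}u\|>2^{-\theta}\|u\|$ by (4). So (13) holds with $b=-\theta+\varepsilon$ for some $\varepsilon>0$. For $\mu$ near one, the $L^2$ error of a smooth function therefore need not be $O(h_L^{\theta-\varepsilon})$.

### 7.2. Wendland functions

Let $\phi_{d,k}$ be the Wendland function of smoothness $C^{2k}$ with support $[0,1]$. It satisfies (1) with $\theta=(d+1)/2+k$, see [14, Chapter 10]. It is the generalized Wendland function with smoothness parameter $k$ and exponent $l=\lfloor d/2\rfloor+k+1$.

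For $k\ge1$ and any exponent $l\ge\theta$, the $d$-dimensional Fourier transform of the generalized Wendland function has the expansion

$$
F(r)=Ar^{-2\theta}\big(1+Br^{\theta-l}\cos(r-r_0)+O(r^{-1})\big),\qquad r\to\infty, \tag{16}
$$

with constants $A,B>0$ and $r_0\in\mathbb R$. This is due to Chernih and Hubbert [6]; we use the form given in [5, Theorem 1].

**Theorem 7.2.** *Let $d\ge2$ and $k\ge1$.*

1. *For $\phi_{d,k}$ on $\mathbb R^d$, the conclusions of Theorem 5.3 hold for every $\eta>0$ and every $b\in\mathbb R$. In particular, $\beta=\infty$, and no scaling $\mathcal K_\gamma$ is well conditioned on all admissible hierarchies.*
2. *The function $\phi_{d+2,k}$, used on $\mathbb R^d$, satisfies (1) with the same $\theta$ and has all four properties of Theorem 6.2.*

*Proof.* For $\phi_{d,k}$, we have $l-\theta\in\{0,1/2\}$. Put $r_n=r_0+2\pi n$ and $t_n=1-\pi/r_n$. The cosine in (16) equals $1$ at $r_n$ and $-1$ at $t_nr_n$. For large $n$, it follows that

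$$
\frac{F(r_n)}{F(t_nr_n)}\ge1+Br_n^{-1/2}-Cr_n^{-1}.
$$

Let $u_n\in\mathcal H$ be a unit vector whose Fourier transform is supported in a sufficiently thin shell around $|\omega|=r_n$. By (4) and the continuity of $F$, we have $\|S_{t_n}u_n\|\ge1+\frac B4r_n^{-1/2}$ for large $n$.

The Fourier transforms of both $u_n$ and $S_{t_n}u_n$ vanish for $|\omega|<r_n/2$. Since $\theta-1>d/2$, Lemma 2.1 shows that every function $u$ with this property satisfies

$$
\|u-E_\Lambda u\|\le C\|u\|_{H^{\theta-1}(\mathbb R^d)}\le Cr_n^{-1}\|u\| .
$$

Here $C$ depends on $\eta$ but not on $n$. Therefore

$$
\|E_\Lambda S_{t_n}E_\Lambda\|\ge1+\tfrac B4r_n^{-1/2}-Cr_n^{-1},\qquad\text{whereas}\qquad t_n^{-b}=1+O(r_n^{-1}).
$$

So (13) holds for large $n$, whatever $\eta$ and $b$ are. By (8), $\beta=\infty$, and Theorem 6.2 gives the statement on the scalings.

The function $\phi_{d+2,k}$ has the exponent $l+1$ and is positive definite on $\mathbb R^{d+2}$. By the proof of Lemma 3.1, its $d$-dimensional Fourier transform is radially nonincreasing. Together with (16), this proves (1), and Theorem 6.2 applies. ∎

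For $d=2,3$ and $k=1$, these are the two functions mentioned in the introduction. Raising the polynomial degree by one keeps the support and the Sobolev space, and it removes every restriction on $\mu$ and $\eta$ from the $L^2$ convergence theory.

## 8. Conclusion

The stability of the multiscale system is not determined by the native Sobolev space or by the conditioning of the diagonal blocks. It is determined by the dilation exponent $\beta$, which vanishes exactly when the radial function is positive definite on $\mathbb R^{d+2}$. The Matérn kernels of [4] thus have an advantage over the usual Wendland functions. The smallness condition needed to deduce convergence from (2) can be dropped for the former, but not for the latter.

The lower bounds, and hence the necessity of the criterion, have been proved only for $d\ge2$ and $\theta>d/2+1$. The divergent hierarchies are not nested, and their refinement factors exceed a threshold $\mu_0<1$ that the proof does not quantify. The results therefore do not predict divergence for the common choice $\mu=1/2$. Whether the criterion remains necessary in one dimension, for rougher kernels, or for nested hierarchies is left open.
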